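# The Exact Price of Unknown Distributions in Sequential Multiple Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential $M$-ary classification, one decides which of $M$ training streams has the same distribution as a testing stream, with error probability at most $\beta$ whatever the distributions are. Zhou, Diao and Bai showed that the optimal expected sample size is $\log(1/\beta)/\mathrm{GJS}$ to first order, where GJS is a generalized Jensen–Shannon divergence. Their test discards each hypothesis without consulting the other training sequences. We ask what those sequences are worth, and answer by determining the optimal expected sample size to within $o(1)$, for integer training ratios and almost all distributions. Tests that discard hypotheses separately lose a term of order $\log\log(1/\beta)$. An optimal test loses only an explicit constant. For $M=2$, a single test attains this constant. For general $M$, the achievable constants are exactly those that satisfy a Kraft-type inequality, and a uniformly best test need not exist.

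## I. Introduction

For known distributions, sequential hypothesis testing is understood very precisely. The sequential probability ratio test (SPRT) is optimal for two hypotheses [1], and Lorden [2] minimized the expected sample size to within $o(1)$ for finitely many. Unknown parameters usually cost an unbounded number of samples. For example, Pollak [3] showed that testing a simple null against a one-parameter alternative at level $\beta$ requires, in the minimax sense, $\frac12\log\log(1/\beta)+O(1)$ additional nats of evidence.

In Gutman's classification problem [4], the distributions are known only through training sequences. Haghifam, Tan and Khisti [5] introduced a sequential version. Hsu, Li and Wang [6] required the error probability to be at most $\beta$ for all distributions, and found the first-order optimal expected sample size for two classes. Zhou, Diao and Bai [7, Theorem 2] extended this to $M$ classes and used it as the benchmark for their two-phase test.

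The sequential test of [7] discards hypothesis $i$ when the testing sequence is far from the $i$-th training sequence. It does not use the fact that the testing sequence is *close* to another training sequence. To first order this fact is worthless. How many samples does it save beyond first order, and what is the price of not knowing the distributions once it is used? We answer both questions.

### A. Main Contributions

We construct a distribution-free test whose expected stopping time in the binary case satisfies
$$
\mathrm{GJS}\cdot\mathbb E[\tau]\le\log\frac1\beta+\kappa+C+o(1).
$$
Here $\kappa$ is the overshoot constant that the SPRT already pays, and $C>0$ is the elementary expression (3). We prove that no test does better, except on a null set of distributions.

For $M$ classes, we characterize all achievable constant terms. They correspond to the ways of dividing the error probability among the wrong decisions.

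We also show that every test that discards hypotheses separately loses $\frac{|\mathcal X|-1}{2}\log\log\frac1\beta$ nats. The training sequence of the true class removes this entire term, because it reveals the direction in which the testing sequence departs from a wrong class.

### B. Other Related Works

Li and Wang [8] studied error exponents under a universal constraint on the expected stopping time. Zhou, Tan and Motani [9] derived second-order asymptotics for fixed-length classification. Hsu and Shekhar [10] studied classifier-based sequential tests, and Ramdas [11] attained the first-order Jensen–Shannon rate for two-sample testing on general spaces. Fellouris and Tartakovsky [12] obtained higher-order optimality results for a simple null. To our knowledge, the optimal expected sample size in the setting of [6], [7] was known only to first order.

Several of our tools are borrowed. Ratios of Bayesian mixtures are classical in classification; see Merhav and Ziv [13]. Our second phase uses the supermartingale of Turner, Ly and Grünwald [14]. Treating a statistic as a random walk plus a slowly changing term comes from nonlinear renewal theory [15]. The converse combines the auxiliary Bayes problem of [2], [3] with the almost-everywhere viewpoint of Rissanen [16].

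### Notation

Logarithms are natural. The alphabet $\mathcal X$ has size $d\ge2$, and $\|\cdot\|$ is the maximum norm. The set of distributions is $\mathcal P(\mathcal X)$, and $\mathcal P^k$ is the set of types of length $k$. A sequence $z$ has type $\hat T_z$ and type class $\mathcal T_z$, and $xy$ denotes concatenation. Volumes, integrals and "almost every" refer to the uniform probability measure on $\mathcal P(\mathcal X)$ or its powers. We write $L=\log(1/\beta)$. A quantity is *negligible* if it is $o(L^{-c})$ for every $c>0$.

## II. Problem Formulation and Existing Results

### A. Problem Formulation

Fix $M\ge2$ and a positive integer $\alpha$, and put $w=\alpha/(1+\alpha)$. The tuple $\mathbf P=(P_1,\dots,P_M)$ is unknown. Each round brings one testing sample and $\alpha$ training samples from each $P_l$, all independent. After $n$ rounds the data are $X_l=X_l^{\alpha n}$, $l\in[M]$, and $Y=Y^n$. Under hypothesis $\mathrm H_j$ the testing samples have law $P_j$, and we write $\mathbb P_j$ and $\mathbb E_j$.

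Let $\mathcal F_n$ be generated by the first $n$ rounds and an independent random seed. A test consists of a stopping time $\tau$ and an $\mathcal F_\tau$-measurable decision $\phi\in[M]$. It is *$\beta$-universal* if
$$
\mathbb P_j\{\tau<\infty,\ \phi\ne j\}\le\beta\qquad\text{for all }\mathbf P\text{ and all }j .
$$

For distributions $P,Q$, let $V=wP+(1-w)Q$ and
$$
G(P,Q)=\mathrm{GJS}(P,Q,\alpha)=\alpha D(P\|V)+D(Q\|V).
$$

### B. The First-Order Result

**Theorem 1** ([6] for $M=2$; [7, Theorem 2]). *For distinct $P_1,\dots,P_M$, the largest value of $\liminf_{\beta\to0}L/\mathbb E_j[\tau]$ over families of $\beta$-universal tests is $\min_{i\neq j}G(P_i,P_j)$. One family attains it for all $\mathbf P$ and $j$.*

The test of [7] stops when $nG(\hat T_{X_i},\hat T_Y)$ exceeds a threshold $L+3d\log n+O(1)$ for $M-1$ indices $i$.

We call a $\beta$-universal test an *elimination test* if there are stopping times $\sigma_i$, each depending only on $(X_i,Y)$, such that $\mathbb P_i\{\sigma_i<\infty\}\le\beta$ for all $\mathbf P$, and $\phi=j$ implies $\tau\ge\sigma_i$ for all $i\ne j$. The test of [7] is of this kind.

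## III. Main Results

For distinct $P,Q$ with full support, define the score of one round by
$$
\ell_{P,Q}(x^\alpha,y)=\sum_{t=1}^{\alpha}\log\frac{P(x_t)}{V(x_t)}+\log\frac{Q(y)}{V(y)}\ \le\ \bar\ell:=\alpha\log\frac1w+\log(1+\alpha).
$$
Suppose that all $\alpha+1$ samples have a common law $R$. Then $\mathbb E[e^{\ell_{P,Q}}]=c_1^\alpha c_2$, where $c_1=\sum RP/V$ and $c_2=\sum RQ/V$. Since $wc_1+(1-w)c_2=1$, we have $c_1^\alpha c_2\le1$ [14, Theorem 1]. By Ville's inequality, the partial sums $S_t$ of the scores satisfy
$$
\Pr\nolimits_R\Big\{\sup_{t\ge0}S_t>b\Big\}\le e^{-b}\qquad\text{for all }R\text{ and all real }b. \tag{1}
$$

Suppose instead that the training samples have law $P$ and the testing sample has law $Q$. Then $S_t$ has drift $G(P,Q)$. Call $(P,Q)$ *non-arithmetic* if the values of $\ell_{P,Q}$ lie in no lattice $h\mathbb Z$. In that case, the renewal theorem [15, Ch. 2] states that the overshoot of $S_t$ at its first passage above $b$ converges in law, as $b\to\infty$, to a variable $W\in[0,\bar\ell]$ that has a density. Put
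$$
\rho=\mathbb E[W],\qquad \zeta=\mathbb E[e^{-W}],\qquad \kappa(P,Q)=\rho+\log\zeta. \tag{2}
$$
The new constant is
$$
C(P,Q)=(d-1)\log\Big(1+\frac1\alpha\Big)+\frac12\sum_x\log\frac{V(x)}{P(x)}-\frac{\Delta}{2},
\qquad \Delta=w(1-w)\sum_x\frac{(P(x)-Q(x))^2}{V(x)}. \tag{3}
$$

For $i\neq j$, let $\mathcal D_{ij}$ be the set of tuples of distinct full-support distributions such that $i$ is the unique minimizer of $G(P_l,P_j)$ over $l\ne j$ and $(P_i,P_j)$ is non-arithmetic.

For each $j$, almost every tuple lies in some $\mathcal D_{ij}$. Indeed, ties lie in zero sets of nonzero analytic functions. So do integer relations between $\ell_{P,Q}(x,\dots,x)$ and $\ell_{P,Q}(x',\dots,x')$ for $x\ne x'$, because either value can be sent to $-\infty$ while the other stays bounded.

Let $\Pi_{ij}\mathbf P$ be the tuple obtained from $\mathbf P$ by replacing $P_i$ with $wP_i+(1-w)P_j$. It is the instance of $\mathrm H_i$ that is hardest to distinguish from $(\mathbf P,\mathrm H_j)$. The map $\Pi_{ij}$ is affine and injective, and it multiplies volume by $w^{d-1}$.

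An *allocation* is a family of measurable functions $a_{ij}:\mathcal P(\mathcal X)^M\to[0,1]$, $i\ne j$, such that
$$
\sum_{j\neq i}a_{ij}(\mathbf R)\le1\qquad\text{for all }i\text{ and }\mathbf R.
$$
One may read $a_{ij}(\mathbf R)$ as the share of the error probability under $(\mathbf R,\mathrm H_i)$ that is spent on decision $j$.

### A. Our Test

Fix an allocation, and set
$$
s=\lceil L^{0.7}\rceil,\qquad r=L^{0.6},\qquad\delta=L^{-0.45},\qquad\eta=1/\log L .
$$
We first smooth the allocation. Extend $a_{ij}$ by zero to the affine hull of $\mathcal P(\mathcal X)^M$. Let $a^L_{ij}(\mathbf R)$ be $\eta/(M-1)$ plus $1-\eta$ times the average of $a_{ij}$ over the Euclidean ball of radius $\eta$ about $\mathbf R$. Then $a^L$ is an allocation with Lipschitz constant $O(1/\eta)$, and $a^L_{ij}\to a_{ij}$ at Lebesgue points.

For $z\in\mathcal X^k$, let $u(z)=\int P^k(z)\,dP=1/(|\mathcal P^k||\mathcal T_z|)$. Then $u(y|x)=u(xy)/u(x)$ is Laplace's predictive distribution. Our evidence for $j$ against $i$ is
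$$
\Lambda_{ij}(n)=\frac{|\mathcal P^{\alpha n}|}{|\mathcal P^{(\alpha+1)n}|}\,\frac{u(Y|X_j)}{u(Y|X_i)}
=\frac{|\mathcal P^{\alpha n}|}{|\mathcal P^{(\alpha+1)n}|}\,\frac{|\mathcal T_{X_iY}|\,|\mathcal T_{X_j}|}{|\mathcal T_{X_i}|\,|\mathcal T_{X_jY}|}. \tag{4}
$$

Draw $\nu$ uniformly from $\{0,\dots,s-1\}$. The following procedure runs in parallel for all pairs $i\ne j$. At time $n$, write $\hat P_n=\hat T_{X_i}$, $\hat Q_n=\hat T_Y$, $\hat V_n=\hat T_{X_iY}$ and $\hat G_n=G(\hat P_n,\hat Q_n)$. Let $\hat{\mathbf R}_n$ be the tuple of training types with its $i$-th entry replaced by $\hat V_n$.

**First phase.** Let $\mathcal B_n$ be the event that $n\le L\log L$, that $\hat P_n,\hat Q_n$ are distinct and have full support, and that
$$
|n+2s-L/\hat G_n|\le s/2+r .
$$
The phase ends at the first time $m=m_i$ for which $m\equiv\nu\pmod s$ and $\mathcal B_m$ holds. Put $m=\infty$ if there is no such time. The evidence still missing at time $m$ is
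$$
h=L+\eta-\log\big(a^L_{ij}(\hat{\mathbf R}_m)\,\Lambda_{ij}(m)\big).
$$

**Second phase.** Let $\hat S_t$ be the sum of the scores $\ell_{\hat P_m,\hat Q_m}$ of $(X_i,Y)$ over rounds $m+1,\dots,m+t$. Let $b$ be the smallest number such that $b\ge h-\bar\ell$ and
$$
\Pr\nolimits_R\Big\{\sup_{t\geq0}\hat S_t>b\Big\}\le e^{-h}\qquad\text{whenever }\|R-\hat V_m\|\le\delta. \tag{5}
$$
The probability is over the new samples only. By (1) and right-continuity in $b$, this number exists and $b\le h$. Put $T_{ij}=\inf\{t\ge0:\hat S_t>b\}$.

**Decision.** As a safeguard, let
$$
\bar\sigma_i=\inf\{n:\ n\hat G_n>2L+(2d+2)\log(\alpha n+1)\},\qquad \tau_{ij}=\min\{m_i+T_{ij},\ \bar\sigma_i\}.
$$
The test stops at $\tau=\min_j\max_{i\ne j}\tau_{ij}$ and outputs a minimizing $j$.

### B. Main Results and Discussions

**Theorem 2** (Achievability). *For every allocation, the test above is $\beta$-universal for all $\beta\le\beta_0(d,M,\alpha)$. Its expected stopping time is finite whenever the distributions are distinct. If $\mathbf P\in\mathcal D_{ij}$ and $\Pi_{ij}\mathbf P$ is a Lebesgue point of $a_{ij}$, then*
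$$
\limsup_{\beta\to0}\big(G(P_i,P_j)\,\mathbb E_j[\tau]-L\big)\le\kappa(P_i,P_j)+C(P_i,P_j)+\log\frac1{a_{ij}(\Pi_{ij}\mathbf P)} .
$$

**Theorem 3** (Converse). *Let $\beta_k\to0$, and let the $k$-th test be $\beta_k$-universal with stopping time $\tau_k$. There is an allocation such that, for all $i\ne j$ and almost every $\mathbf P\in\mathcal D_{ij}$,*
$$
\limsup_{k\to\infty}\Big(G(P_i,P_j)\,\mathbb E_j[\tau_k]-\log\frac1{\beta_k}\Big)\ge\kappa(P_i,P_j)+C(P_i,P_j)+\log\frac1{a_{ij}(\Pi_{ij}\mathbf P)} .
$$

**Theorem 4** (Elimination tests). *For any sequence of elimination tests with $\beta\to0$, and almost every $\mathbf P\in\mathcal D_{ij}$,*
$$
\limsup\frac{G(P_i,P_j)\,\mathbb E_j[\tau]-L}{\log L}\ge\frac{d-1}2 .
$$

The proofs are in Section V. Four comments follow.

First, Theorems 2 and 3 give a complete characterization. Given measurable functions $e_j$, the constant terms $\kappa+C+e_j(\mathbf P)$ are achievable almost everywhere, simultaneously for all $j$, if and only if
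$$
\sum_{j:\ \mathbf R\in\Pi_{ij}\mathcal D_{ij}}\exp\big\{-e_j(\Pi_{ij}^{-1}\mathbf R)\big\}\le1\qquad\text{for all }i\text{ and almost every }\mathbf R. \tag{6}
$$
In particular, $e_j\ge0$ almost everywhere, and $e_j\equiv\log(M-1)$ is always achievable.

Second, $C$ is the price of unknown distributions. Consider the two *known* instances $(\mathbf P,\mathrm H_j)$ and $(\Pi_{ij}\mathbf P,\mathrm H_i)$. The one-sided SPRT of level $\beta$ has threshold $L+\log\zeta+o(1)$, so it has $G\,\mathbb E_j[\tau]=L+\kappa+o(1)$. Lemma 9 below, with $Z_n=S_n$ and $t=0$, shows that this is optimal.

Third, the price is strictly positive. Put $q_x=(1-w)Q(x)/V(x)\in(0,1)$. Then
$$
C=\Big(\frac d2-1\Big)\log\frac1w-\frac12\sum_x\log(1-q_x)-\frac\Delta2,\qquad
\Delta=\frac{\sum_xV(x)q_x^2-(1-w)^2}{w(1-w)}\le\max_xq_x ,
$$
where the inequality uses $\sum_xV(x)q_x=1-w$. Since $-\log(1-q)>q$, we get $C>0$. For fixed $P,Q$, formula (3) gives $C\to0$ as $\alpha\to\infty$, the limit in which the distributions become known.

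Fourth, for $M\ge3$ and $\alpha\ge2$ no test is uniformly best. Fix distinct full-support $R_1,R_4,\dots,R_M$ and a nonzero vector $f$ with zero sum. Let $R_2=R_1+\varepsilon f$ and $R_3=R_1-\varepsilon f$. In $\mathbf P=\Pi_{12}^{-1}\mathbf R$ we have
$$
P_2-P_1=(1+1/\alpha)\varepsilon f,\qquad P_2-P_3=2\varepsilon f .
$$
Near $R_1$ we have $G(P,Q)\sim\frac w2\sum(P-Q)^2/R_1$. Since $1+1/\alpha<2$, class 1 is the unique nearest competitor of class 2 for small $\varepsilon$. The same holds for class 3 in $\Pi_{13}^{-1}\mathbf R$. These conditions are open, so on a set of positive volume the sum in (6) contains both $j=2$ and $j=3$. Either $e_2\equiv0$ or $e_3\equiv0$ is achievable, but not both.

## IV. Specialization to Binary Classification

For $M=2$, the allocation $a_{12}=a_{21}=1$ dominates all others.

**Corollary 5.** *Let $M=2$. One family of $\beta$-universal tests satisfies*
$$
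\mathbb E_j[\tau]\le\frac{\log(1/\beta)+\kappa(P_i,P_j)+C(P_i,P_j)}{\mathrm{GJS}(P_i,P_j,\alpha)}+o(1)
$$
*for $\{i,j\}=\{1,2\}$ and all $\mathbf P\in\mathcal D_{ij}$. No family achieves a smaller constant term on a set of positive volume.*

For example, take $\alpha=1$, $P_1=(0.9,0.1)$ and $P_2=(0.2,0.8)$. Then $G(P_1,P_2)\approx0.551$ and $C(P_1,P_2)\approx0.951$. Under $\mathrm H_2$, the limiting price of not knowing the distributions is about $1.7$ rounds.

## V. Proofs of the Main Results

### A. Preliminary Lemmas

The first lemma shows that (4) needs no polynomial correction.

**Lemma 6.** *Consider any tuple $\mathbf R$ under $\mathrm H_i$, and let $j\ne i$. Define $\mathcal N_n=\{\|\hat{\mathbf R}_n-\mathbf R\|\le\delta,\ \|\hat Q_n-R_j\|\le2\delta\}$. Then*
$$
\mathbb E_i[\Lambda_{ij}(n)]\le1,\qquad
\mathbb E_i[\Lambda_{ij}(n);\mathcal N_n^c]\le\big(2dM+((\alpha+1)n+1)^{2d}\big)e^{-n\delta^2/2}.
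$$

*Proof.* By (4), $\Lambda_{ij}(n)=u(Y|X_j)|\mathcal T_{X_iY}|/|\mathcal T_{X_i}|$. Fix $y$ and $(x_l)_{l\ne i}$, and sum probability times $\Lambda_{ij}(n)$ over all $x_i$ of one type. The result is
$$
\prod_{l\ne i}R_l^{\alpha n}(x_l)\cdot u(y|x_j)\cdot R_i^{(\alpha+1)n}(\mathcal T_{x_iy}).
$$
For fixed $y$, different types of $x_i$ give different pooled types. So the measure $\Lambda_{ij}(n)\,d\mathbb P_i$, viewed on the variables $((X_l)_{l\ne i},Y,\hat V_n)$, is bounded above by the following probability law. Each $X_l$ is i.i.d. $R_l$, the sequence $Y$ is drawn from $u(\cdot|X_j)$, and $\hat V_n$ is the type of $(\alpha+1)n$ independent fresh samples from $R_i$. This proves the first claim.

Under this law, Hoeffding's inequality gives $\Pr\{\|\hat{\mathbf R}_n-\mathbf R\|>\delta\}\le2dMe^{-2n\delta^2}$. Given $X_j=x$, the type class of $y$ has probability at most
$$
\frac{|\mathcal T_y||\mathcal T_x|}{|\mathcal T_{xy}|}\le((\alpha+1)n+1)^d\,e^{-nG(\hat T_x,\hat T_y)} .
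$$
Pinsker's inequality gives $G(\hat T_x,\hat T_y)\ge2w^2\|\hat T_x-\hat T_y\|^2$, and $w\ge\frac12$. Summing over the types with $\|\hat T_x-\hat T_y\|>\delta$ proves the second claim. ∎

**Lemma 7.** *Let $(P,Q)$ be non-arithmetic. Consider the walk with scores $\ell_{P',Q'}$ and sampling laws $(P'',Q'')$. As $b\to\infty$ and both pairs tend to $(P,Q)$, jointly, its overshoot above $b$ converges in law to $W$. Moreover, as $b\to\infty$ and $(P',Q',R)\to(P,Q,V)$, the walk $S'_t$ with scores $\ell_{P',Q'}$ satisfies*
$$
\Pr\nolimits_R\Big\{\sup_tS'_t>b\Big\}\le e^{-b}(\zeta+o(1)). \tag{7}
$$

*Proof.* Fix a 1-Lipschitz function $f:[0,\bar\ell]\to[0,1]$ and $\varepsilon\in(0,1)$. Choose $\gamma\in(0,\varepsilon)$ with $\Pr\{W\le2\gamma\}<\varepsilon$. Choose $b_0>1$ so that, at every level at least $b_0-1$, the overshoot of the unperturbed walk has two properties: it is at most $2\gamma$ with probability below $\varepsilon$, and the mean of $f$ at it is within $\varepsilon$ of $\mathbb E[f(W)]$.

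Apply the strong Markov property when the perturbed walk first exceeds $b-b_0-\bar\ell$. Its overshoot law at level $b$ is then a mixture of its overshoot laws at levels $b'\in[b_0,b_0+\bar\ell]$. It suffices to treat these levels uniformly.

Choose $t_0$ so that the unperturbed walk exceeds $b_0+\bar\ell$ by time $t_0$ with probability at least $1-\varepsilon$. For a small enough perturbation, the two walks can be coupled to stay within $\gamma$ until $t_0$ with probability at least $1-\varepsilon$. Suppose also that the unperturbed overshoot above $b'-\gamma$ exceeds $2\gamma$. Then both walks first exceed $b'$ at the same time, and their overshoots differ by at most $\gamma$. Hence the perturbed mean of $f$ is within $5\varepsilon$ of $\mathbb E[f(W)]$.

For (7), take $P''\propto RP'/V'$ and $Q''\propto RQ'/V'$, where $V'=wP'+(1-w)Q'$. These tend to $P$ and $Q$. Over $t$ rounds, the likelihood ratio of $R$ to $(P'',Q'')$ is $(c_1^\alpha c_2)^te^{-S'_t}\le e^{-S'_t}$. The crossing probability is therefore at most $e^{-b}$ times the mean of $e^{-\text{overshoot}}$ under $(P'',Q'')$. Now apply the first claim. ∎

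For the next two lemmas, fix a tuple $\mathbf P$ of distinct full-support distributions and $i\ne j$, and work under $\mathrm H_j$. Write $(P,Q)=(P_i,P_j)$, and let $G,C,\kappa$ refer to this pair. Let $S_n$ be the sum of the scores $\ell_{P,Q}$ of $(X_i,Y)$. It is the log-likelihood ratio of $(\mathbf P,\mathrm H_j)$ to $(\Pi_{ij}\mathbf P,\mathrm H_i)$. Put
$$
n_0=\lfloor L/G\rfloor-3s,\qquad n_1=\lfloor L/G\rfloor+3s .
$$

Let $\mathcal G_n$ be the following event. For every stream, every symbol and all $0\le k<k'\le n$, the count of the symbol in rounds $k+1,\dots,k'$ is within $L^{0.01}\sqrt{k'-k}$ of its mean. Put $\mathcal G=\mathcal G_{\lceil2L\log L\rceil}$. By Hoeffding's inequality and the union bound, $\mathbb P_j(\mathcal G^c)$ is negligible. Error terms stated on these events are uniform over the event, but may depend on $\mathbf P$.

**Lemma 8.** *There is an $\mathcal F_{n_0}$-measurable variable $\xi$ with $\mathbb E_j[\xi]=-C$ and $|\xi|=O(L)$ such that, uniformly over $n_0\le n\le n_1$, on $\mathcal G_n$,*
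$$
\log\Lambda_{ij}(n)=S_n+\xi+o(1),\qquad S_n=Gn+O(L^{0.51}),\qquad \xi=O(L^{0.02}).
$$

*Proof.* The estimate for $S_n$ follows from the definition of $\mathcal G_n$. On this event, all types at time $n$ are within $O(L^{-0.49})$ of their means. If $z\in\mathcal X^k$ has $k=\Theta(L)$ and its type is this close to a fixed full-support $R$, Stirling's formula gives
$$
\log|\mathcal T_z|=-\log R^k(z)-\frac k2\chi^2(\hat T_z\|R)-\frac{d-1}2\log(2\pi k)-\frac12\sum_x\log R(x)+o(1), \tag{8}
$$
where $\chi^2(T\|R)=\sum(T-R)^2/R$. Here we used $kH(\hat T_z)=-\log R^k(z)-kD(\hat T_z\|R)$ and $kD=\frac k2\chi^2+O(L^{-0.47})$.

Apply (8) to $X_iY$, $X_j$, $X_i$ and $X_jY$, with $R=V$, $Q$, $P$ and $Q$ respectively. The $\log k$ terms cancel, and the prefactor in (4) tends to $w^{d-1}$. Hence $\log\Lambda_{ij}(n)=S_n+\xi_n+o(1)$, where
$$
\begin{aligned}
\xi_n={}&(d-1)\log w+\frac12\sum_x\log\frac{P(x)}{V(x)}\\
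&+\frac n2\Big[\alpha\chi^2(\hat T_{X_i}\|P)-(1+\alpha)\chi^2(\hat T_{X_iY}\|V)+(1+\alpha)\chi^2(\hat T_{X_jY}\|Q)-\alpha\chi^2(\hat T_{X_j}\|Q)\Big].
\end{aligned}
$$

For $k$ i.i.d. samples from $R$, the mean of $k\chi^2(\hat T\|R)$ is $d-1$. For the mixed sample $X_iY$, the corresponding mean is
$$
\sum_x\frac{wP(x)(1-P(x))+(1-w)Q(x)(1-Q(x))}{V(x)}=d-1-\Delta .
$$
Thus $\mathbb E_j[\xi_n]=-C$ for every $n$. Take $\xi=\xi_{n_0}$.

The random part of $\xi_n$ is $1/n$ times a fixed quadratic form in the centered counts. On $\mathcal G_n$ these counts are $O(L^{0.51})$, and they change by $O(L^{0.36})$ between $n_0$ and $n$. So $\xi=O(L^{0.02})$ and $\xi_n-\xi=O(L^{-0.13})$. The counts are always $O(L)$, which gives $|\xi|=O(L)$. ∎

**Lemma 9.** *Let $(P,Q)$ be non-arithmetic and fix $t\in\mathbb R$. Assume the following for each $\beta$.*

1. *$\tau$ is a stopping time, and $\mathcal A\subseteq\{\tau<\infty\}$ belongs to $\mathcal F_\tau$. The event $\mathcal A$ has probability at least $1-\beta$ under $(\mathbf P,\mathrm H_j)$ and at most $\beta$ under $(\Pi_{ij}\mathbf P,\mathrm H_i)$.*
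2. *$\xi'$ is $\mathcal F_{n_0}$-measurable, is always $O(L)$, and is $O(L^{0.02})$ on $\mathcal G$.*
3. *$Z_n$ is adapted, and $Z_n\le S_n+\xi'+o(1)$ on $\mathcal G$, uniformly over $n_0\le n\le n_1$.*

*Then*
$$
G\,\mathbb E_j[\tau]+\mathbb E_j[e^{L+t-Z_\tau};\mathcal A]\ge L+t+1+\kappa-\mathbb E_j[\xi']-o(1).
$$

*Proof.* We first solve the problem without the perturbation. Let
$$
v(y)=\inf_\sigma\mathbb E_j[G\sigma+e^{y-S_\sigma}],
$$
where $\sigma\ge0$ ranges over integrable stopping times of the walk. Stopping at once gives $0\le v(y)\le e^y$. Stopping at the first passage above $\max\{y,0\}$ gives $v(y)\le\max\{y,0\}+\bar\ell+1$. Conditioning on the first step gives
$$
v(y)=\min\big\{e^y,\ G+\mathbb E_j[v(y-S_1)]\big\}. \tag{9}
$$

The function $v$ is concave in $e^y$, hence continuous. The function $e^{-y}v(y)$ is nonincreasing, equals 1 for $y\le\log G$, and tends to 0 as $y\to\infty$. So $\{y:v(y)=e^y\}=(-\infty,y^*]$ for some finite $y^*$.

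Let $T$ be the first time that $S_n\ge y-y^*$. Iterating (9) up to $\min\{T,n\}$ and using Fatou's lemma gives $v(y)\ge\mathbb E_j[GT+e^{y-S_T}]$. The overshoot at $T$ is the limit of overshoots above levels increasing to $y-y^*$, so it too converges in law to $W$. By Wald's identity, as $y\to\infty$,
$$
v(y)\ge y-y^*+\rho+\zeta e^{y^*}-o(1)\ge y+1+\kappa-o(1). \tag{10}
$$
The last step uses $\zeta e^{y^*}\ge1+y^*+\log\zeta$.

We now treat $\tau$. On $\mathcal G$ we have $S_n\le L-Gs$ for all $n\le n_0$. A change of measure gives
$$
\mathbb P_j(\mathcal A\cap\{S_\tau\le L-Gs\})\le\beta e^{L-Gs}=e^{-Gs}.
$$
Hence $\mathcal E=\mathcal A\cap\mathcal G\cap\{\tau\ge n_0\}$ has a complement of negligible probability.

Put $\sigma=\min\{\max\{\tau,n_0\},n_1\}$ and $y=L+t-\xi'-\varepsilon_L$, where $\varepsilon_L\to0$ bounds the error in assumption 3. For large $L$, on $\mathcal E$,
$$
G\tau+e^{L+t-Z_\tau}\ge G\sigma+v(y-S_\sigma). \tag{11}
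$$
If $\tau\le n_1$, this follows from assumption 3 and $v(z)\le e^z$. If $\tau>n_1$, it follows from $v(y-S_{n_1})\le e^{y-S_{n_1}}\le G\le G(\tau-\sigma)$.

The right side of (11) is always $O(L)$, so its expectation over $\mathcal E^c$ is $o(1)$. By (9), $Gn+v(y-S_n)$ is a submartingale for $n\ge n_0$. The quantity in the lemma is therefore at least
$$
\mathbb E_j[Gn_0+v(y-S_{n_0})]-o(1).
$$
On $\mathcal G$ we have $y-S_{n_0}\ge Gs\to\infty$, so (10) applies. The event $\mathcal G^c$ contributes $o(1)$. Since $\mathbb E_j[S_{n_0}]=Gn_0$, the claim follows. ∎

### B. Proof of Theorem 2

**1) Error probability universality.** Consider any tuple $\mathbf R$ under $\mathrm H_i$. All constants in this part depend only on $(d,M,\alpha)$. A wrong decision $j$ requires $\tau_{ij}<\infty$.

Since $G(P,Q)=\min_R\{\alpha D(P\|R)+D(Q\|R)\}$, the method of types gives $\mathbb P_i\{n\hat G_n>z\}\le(\alpha n+1)^{2d}e^{-z}$. Summing over $n$ gives $\mathbb P_i\{\bar\sigma_i<\infty\}\le\beta^2$.

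Fix $j\ne i$ and condition on $\mathcal F_n$ on the event $\{m=n\}$. By (5), the second phase ends with probability at most $e^{-h}$ on $\mathcal N_n$. By (1), it ends with probability at most $e^{\bar\ell-h}$ in any case. Also $\{m=n\}\subseteq\{n\equiv\nu\}\cap\mathcal B_n$, and $\nu$ is independent of the data. Therefore
$$
\mathbb P_i\{m+T_{ij}<\infty\}\le\frac{\beta e^{-\eta}}s\sum_n\mathbb E_i\Big[a^L_{ij}(\hat{\mathbf R}_n)\Lambda_{ij}(n)\mathbb 1_{\mathcal B_n}\big(\mathbb 1_{\mathcal N_n}+e^{\bar\ell}\mathbb 1_{\mathcal N_n^c}\big)\Big]. \tag{12}
$$

We always have $\hat G_n\le\bar\ell$. So for large $L$, the event $\mathcal B_n$ forces
$$
L/(2\bar\ell)\le n\le L\log L,\qquad \hat G_n\ge1/(2\log L).
$$
In this range $n\delta^2\ge L^{0.1}/(2\bar\ell)$. By Lemma 6, the terms with $\mathcal N_n^c$ contribute a negligible amount to the sum in (12).

On $\mathcal N_n$, both $\hat Q_n$ and $\hat P_n=(\hat V_n-(1-w)\hat Q_n)/w$ lie within $4\delta$ of vectors that do not depend on $n$. Recall that $G(P,Q)=(1+\alpha)H(V)-\alpha H(P)-H(Q)$. By the modulus of continuity of entropy, any two values of $\hat G_n$ on the events $\mathcal B_n\cap\mathcal N_n$, at the same or different times, differ by $O(\delta\log L)$. The corresponding values of $L/\hat G_n$ differ by $O(L\delta\log^3L)\le r$.

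It follows that $\mathcal B_n\cap\mathcal N_n$ is nonempty for at most $s+3r+1$ values of $n$. By Lemma 6, each of them contributes at most $a^L_{ij}(\mathbf R)+O(\delta/\eta)$ to the sum. Summing (12) over $j$, the error probability is at most
$$
\beta^2+\beta e^{-\eta}\big(1+O(L^{-0.1})\big).
$$
Since $\eta=1/\log L$, this is at most $\beta$ for large $L$.

**2) Expected stopping time.** Work under $(\mathbf P,\mathrm H_j)$ with distinct distributions. For $l\ne j$, put $G_l=G(P_l,P_j)$. The probability that $G(\hat T_{X_l},\hat T_Y)\le G_l/2$ decays exponentially in $n$, so $\mathbb E_j[\bar\sigma_l^2]=O(L^2)$. Since $\tau\le\max_{l\ne j}\bar\sigma_l$, the expected stopping time is finite.

Now let $\mathbf P\in\mathcal D_{ij}$, with $\Pi_{ij}\mathbf P$ a Lebesgue point. We may assume $a:=a_{ij}(\Pi_{ij}\mathbf P)>0$. By Cauchy–Schwarz, $\mathbb E_j[\tau;\mathcal G^c]=o(1)$.

Consider the procedure for a pair $(l,j)$ on $\mathcal G$. For $L/(2\bar\ell)\le n\le L\log L$, we have $L/\hat G_n=L/G_l+O(L^{0.51})$. So $\mathcal B_n$ holds if $|n+2s-L/G_l|\le s/2$, and it fails if this distance exceeds $s/2+2r$. The first range contains an integer congruent to $\nu$. Hence
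$$
L/G_l-3s\le m_l\le L/G_l-s .
$$
Lemma 8 for $(l,j)$ and the bound $a^L_{lj}\ge\eta/(M-1)$ give $G_ls/2\le h\le4G_ls$. On $\mathcal G$ we also have $\hat S_{5s}=5G_ls+o(s)>b$, so $T_{lj}\le5s$.

For $l\ne i$ we have $G_l>G_i=G$, and therefore $m_l+T_{lj}<n_0\le m_i$ for large $L$. Thus $\tau\le m+T$ on $\mathcal G$, where $m=m_i$ and $T=T_{ij}$. Define
$$
\mathcal H=\{n_0\le m\le L/G-s\}\cap\mathcal G_m .
$$
This event belongs to $\mathcal F_m$ and contains $\mathcal G$. Hence
$$
\mathbb E_j[\tau]\le\mathbb E_j[m+T;\mathcal H]+o(1). \tag{13}
$$

On $\mathcal H$, the pair $(\hat P_m,\hat Q_m)$ is within $O(L^{-0.49})$ of $(P,Q)$, and $h=\Theta(s)$. For each fixed $\gamma>0$, (7) shows that $h+\log\zeta+\gamma$ satisfies (5) for large $L$. This number exceeds $h-\bar\ell$. Consequently $b\le h+\log\zeta+o(1)$.

Given $\mathcal F_m$, on $\mathcal H$, the walk $\hat S_t$ has drift
$$
\mu=G-\alpha D(P\|\hat P_m)-D(Q\|\hat Q_m)+(1+\alpha)D(V\|\hat V_m)=G+O(L^{-0.98}).
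$$
Wald's identity and Lemma 7 give $\mu\,\mathbb E_j[T|\mathcal F_m]=b+\rho+o(1)$. This is $O(L^{0.7})$, so replacing $\mu$ by $G$ costs $o(1)$. By the Lipschitz bound and the Lebesgue point assumption, $a^L_{ij}(\hat{\mathbf R}_m)\to a$ uniformly on $\mathcal H$. Lemma 8 now yields, on $\mathcal H$,
$$
G\,\mathbb E_j[T|\mathcal F_m]\le h+\kappa+o(1)=L-\log a-S_m-\xi+\kappa+o(1).
$$
Substituting into (13),
$$
G\,\mathbb E_j[\tau]\le L-\log a+\kappa+\mathbb E_j[Gm-S_m;\mathcal H]-\mathbb E_j[\xi;\mathcal H]+o(1).
$$
The martingale $Gn-S_n$, stopped at $\min\{m,n_1\}$, has mean zero and is $O(L)$. The probability of $\mathcal H^c$ is negligible. So the first expectation on the right is $o(1)$, and the second is $-C+o(1)$. ∎

### C. Proof of Theorem 3

We drop the index $k$ from $\tau$, $\beta$ and $L$. For $\mathbf P\in\mathcal D_{ij}$, put
$$
e_j(\mathbf P)=\limsup_k\big(G\,\mathbb E_j[\tau]-L\big)-\kappa-C .
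$$
Define $a_{ij}(\Pi_{ij}\mathbf P)=e^{-e_j(\mathbf P)}$, and let $a_{ij}=0$ outside $\Pi_{ij}\mathcal D_{ij}$. These functions are measurable. It suffices to prove $\sum_ja_{ij}\le1$ almost everywhere, since we may then set them to zero on a null set.

Suppose that this fails for some $i$. By countable additivity and inner regularity, there are

- a set $J\subseteq[M]\setminus\{i\}$ and rationals $t_j$ with $\sum_{j\in J}e^{-t_j}>1$,
- an integer $k_0$, and
- a compact set $B\subseteq\bigcap_{j\in J}\Pi_{ij}\mathcal D_{ij}$ of positive volume,

such that
$$
G\,\mathbb E_j[\tau]\le L+\kappa+C+t_j\qquad\text{for all }j\in J,\ \mathbf P\in A_j:=\Pi_{ij}^{-1}B,\ k\ge k_0. \tag{14}
$$

Fix $\gamma\in(0,1)$ and an open set $B'\supseteq B$ with $\operatorname{vol}B'\le e^\gamma\operatorname{vol}B$. Let $\mathbb Q_0$ be the law of the data under $\mathrm H_i$ when the tuple is uniform on $B'$. Let $\mathbb Q_j$ be the law under $\mathrm H_j$ when the tuple is uniform on $A_j$. The probabilities of the first $n$ rounds satisfy
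$$
\mathbb Q_j(\text{data})\le\frac{u(X_jY)\prod_{l\ne j}u(X_l)}{\operatorname{vol}A_j},\qquad
\mathbb Q_0(\text{data})=\pi_n(B')\,\frac{u(X_iY)\prod_{l\ne i}u(X_l)}{\operatorname{vol}B'} .
$$
Here $\pi_n$ is the posterior under $\mathrm H_i$ for the uniform prior on all tuples.

Fix $\mathbf P\in A_j$. On $\mathcal G$, for $n_0\le n\le n_1$, the posterior is a product of Dirichlet laws with mean $\Pi_{ij}\mathbf P+o(1)$ and variances $O(1/L)$. Since $B'$ is open and contains $\Pi_{ij}\mathbf P$, we get $\pi_n(B')\to1$.

Let $Z_n$ be the log-likelihood ratio of $\mathbb Q_j$ to $\mathbb Q_0$ on $\mathcal F_n$. Using $\operatorname{vol}B=w^{d-1}\operatorname{vol}A_j$, definition (4) and Lemma 8, we obtain on $\mathcal G$, for $n_0\le n\le n_1$,
$$
Z_n\le\log\Lambda_{ij}(n)+\gamma+o(1)=S_n+\xi+\gamma+o(1).
$$

Apply Lemma 9 with $\mathcal A=\{\tau<\infty,\phi=j\}$, $\xi'=\xi+\gamma$ and $t=t_j$. Its first assumption holds by universality, because $\tau$ is almost surely finite by (14). Subtracting (14) from its conclusion gives
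$$
\liminf_k\mathbb E_j[e^{L+t_j-Z_\tau};\mathcal A]\ge1-\gamma\qquad\text{for every }\mathbf P\in A_j .
$$
The average of $\mathbb E_j[e^{-Z_\tau};\mathcal A]$ over $A_j$ equals $\mathbb Q_0(\mathcal A)$. By Fatou's lemma,
$$
\liminf_k\ \beta^{-1}\,\mathbb Q_0\{\tau<\infty,\ \phi=j\}\ge(1-\gamma)e^{-t_j}.
$$
These events are disjoint, and each is an error under $\mathrm H_i$. By universality their $\mathbb Q_0$-probabilities sum to at most $\beta$. Hence $(1-\gamma)\sum_{j\in J}e^{-t_j}\le1$, which is false for small $\gamma$. ∎

### D. Proof of Theorem 4

Suppose that the claim fails. Then there are $c<(d-1)/2$ and a set $A\subseteq\mathcal D_{ij}$ of positive volume on which $G\,\mathbb E_j[\tau]\le L+c\log L$ from some index on. Put
$$
Z_n=\log\frac{u(X_i)\,u(Y)}{u(X_iY)} .
$$
This is the log-likelihood ratio of $(X_i,Y)$ between the uniform mixture under $\mathrm H_j$ and the uniform mixture under $\mathrm H_i$. Since $\sigma_i$ depends only on $(X_i,Y)$,
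$$
\int\mathbb E_j[e^{L-Z_{\sigma_i}};\sigma_i<\infty]\,d\mathbf P=e^L\int\mathbb P_i\{\sigma_i<\infty\}\,d\mathbf P\le1. \tag{15}
$$

Fix $\mathbf P\in A$. Apply (8) and $|\mathcal P^k|\sim k^{d-1}/(d-1)!$ as in the proof of Lemma 8. This time the logarithmic terms do not cancel. On $\mathcal G$, for $n_0\le n\le n_1$, we get $Z_n=S_n+\xi'+o(1)$ with
$$
\xi'=-\frac{d-1}2\log L+c'+\frac{n_0}2\Big[\alpha\chi^2(\hat T_{X_i}\|P)+\chi^2(\hat T_Y\|Q)-(1+\alpha)\chi^2(\hat T_{X_iY}\|V)\Big].
$$
Here $c'$ does not depend on $L$, and the types are taken at time $n_0$. Thus $\mathbb E_j[\xi']=-\frac{d-1}2\log L+O(1)$.

Apply Lemma 9 with $t=0$ to the stopping time $\min\{\tau,\sigma_i\}$ and the event $\{\sigma_i\le\tau,\ \sigma_i<\infty\}$. This event contains the event of a correct decision, and it has probability at most $\beta$ under $\mathrm H_i$. We obtain
$$
\mathbb E_j[e^{L-Z_{\sigma_i}};\sigma_i<\infty]\ge\Big(\frac{d-1}2-c\Big)\log L-O(1)\longrightarrow\infty
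$$
for every $\mathbf P\in A$. By Fatou's lemma, this contradicts (15). ∎

## VI. Conclusion

We determined the optimal expected sample size of universal sequential classification through its constant term. Discarding hypotheses separately costs an unbounded number of samples. Using the training sequence of the winning class reduces the cost to the constant (3), plus a term governed by the Kraft-type inequality (6).

The results have three limitations. We assumed that $\alpha$ is an integer, so that rounds are identically distributed. We excluded ties, arithmetic scores and boundary distributions, and Theorems 3 and 4 hold only almost everywhere. Finally, the test was designed for the limit $\beta\to0$, and we make no claim about its performance at moderate $\beta$. It would be useful to know whether simply thresholding (4), with a suitable overshoot correction, attains the same constant.

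## References

[1] A. Wald and J. Wolfowitz, "Optimum character of the sequential probability ratio test," *Ann. Math. Statist.*, vol. 19, 1948.

[2] G. Lorden, "Nearly-optimal sequential tests for finitely many parameter values," *Ann. Statist.*, vol. 5, 1977.

[3] M. Pollak, "Optimality and almost optimality of mixture stopping rules," *Ann. Statist.*, vol. 6, 1978.

[4] M. Gutman, "Asymptotically optimal classification for multiple tests with empirically observed statistics," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[5] M. Haghifam, V. Y. F. Tan and A. Khisti, "Sequential classification with empirically observed statistics," arXiv:1912.01170.

[6] C.-Y. Hsu, C.-F. Li and I-H. Wang, "On universal sequential classification from sequentially observed empirical statistics," in *Proc. IEEE ITW*, 2022.

[7] L. Zhou, J. Diao and L. Bai, "Achievable error exponents for two-phase multiple classification," arXiv:2210.12736.

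[8] C.-F. Li and I-H. Wang, "A unified study on sequentiality in universal classification with empirically observed statistics," arXiv:2401.16213.

[9] L. Zhou, V. Y. F. Tan and M. Motani, "Second-order asymptotically optimal statistical classification," arXiv:1806.00739.

[10] C.-Y. Hsu and S. Shekhar, "Classifier-based nonparametric sequential hypothesis testing," arXiv:2603.20135.

[11] A. Ramdas, "Log-optimal two-sample testing by betting," arXiv:2611.19062.

[12] G. Fellouris and A. G. Tartakovsky, "Nearly minimax one-sided mixture-based sequential tests," arXiv:1110.0902.

[13] N. Merhav and J. Ziv, "A Bayesian approach for classification of Markov sources," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[14] R. Turner, A. Ly and P. Grünwald, "Generic e-variables for exact sequential k-sample tests that allow for optional stopping," arXiv:2106.02693.

[15] M. Woodroofe, *Nonlinear Renewal Theory in Sequential Analysis*. SIAM, 1982.

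[16] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inf. Theory*, vol. 30, 1984.
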